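# Finite-sample inference on the effects of unobserved perturbations in single-cell CRISPR screens

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a single-cell CRISPR screen the treatment is randomized but is recorded only through a noisy guide RNA (gRNA) count. We study confidence intervals for its effect, assuming Poisson sampling of transcripts and a common fold change, and allowing each cell an arbitrary baseline expression level. When the joint law of the perturbation and the gRNA count is known, we construct a randomization test of any fold change that is exact at every sample size. When that law belongs to a smooth parametric family, the same construction gives an interval that has finite-sample coverage and, under regularity conditions, attains the semiparametric efficiency bound. For knockdowns with informative gRNA counts and a bounded likelihood ratio, not knowing the expression distribution costs a fraction of the information at most proportional to the perturbation probability. Finally, for identically distributed cells with binary gRNA calls and no covariates, we determine the optimal interval length, up to constants, when neither modality is modeled. For a detectable log fold change $\beta$, giving up the gRNA model lengthens the interval by a factor of order between $|\beta|^{-1}$ and $\beta^{-2}$.

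*Key words:* CRISPR, single-cell, measurement error, randomization test, semiparametric efficiency

## 1. Introduction

Single-cell CRISPR screens deliver genetic perturbations to cells at random and then measure gene expression in each cell. They are randomized experiments, and randomization ordinarily permits inference without a model for the outcome. One posits an effect size, removes it from the treated units, and checks whether the adjusted outcomes still depend on the treatment.

This argument is unavailable in a screen, because the analyst does not know which cells were treated. The perturbation is seen only through a guide RNA (gRNA) count, which can be positive in unperturbed cells and zero in perturbed ones. Barry, Roeder and Katsevich (2022) showed that thresholding this count attenuates the estimated effect. Their remedy, GLM-EIV, fits generalized linear models (GLMs) to the gene and gRNA counts jointly. Its intervals rely on both GLMs and on a large-sample approximation.

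We ask whether one can obtain a confidence interval for the effect without trusting these models, and what doing so costs. Our answers rest on one observation. An unobserved perturbation cannot be removed from a cell, but a simulated one can be added. If the simulated perturbation has the correct effect, then the real and simulated perturbations become exchangeable.

We prove three kinds of results. First, when the joint law of the perturbation and the gRNA count is known, this symmetry gives an exact test of any fold change, whatever the baseline expression levels (Theorem 1). The argument extends to any unobserved treatment whose effects commute. Second, the symmetry loses no information. For smooth parametric gRNA models and regular, atomless expression distributions, it generates every unbiased estimating function and yields an efficient interval with finite-sample coverage (Theorem 2). For rare knockdowns we also bound the loss relative to an oracle that knows the expression distribution (Theorem 3). Third, in a covariate-free setting with binary gRNA calls, we find the optimal interval length when the gRNA model is dropped as well (Theorem 4).

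In these settings the two halves of GLM-EIV play unequal roles. The expression model can be discarded almost for free when perturbations are rare and gRNA counts are informative. The gRNA model is needed to measure small effects precisely, even if the expression distribution is known.

## 2. Assay background

In a high multiplicity-of-infection screen, each cell receives tens of perturbations from a large library, and a given perturbation reaches roughly 0.1–2% of cells. Most perturbations are designed to repress their targets. Sequencing returns gene counts, gRNA counts, and technical covariates such as batch and library size, which influence both kinds of counts. The analysis proceeds one perturbation-gene pair at a time.

SCEPTRE (Barry et al., 2021) applies the conditional randomization test (Candès et al., 2018) to these data. It tolerates a misspecified expression model, but it tests only the hypothesis of no effect. GLM-EIV estimates the effect size but lacks this robustness. Barry, Roeder and Katsevich report that nominal 95% intervals from GLM-EIV and thresholded regression covered 87.7–91.2% of negative control pairs, a shortfall they ascribe to likely misspecification. We seek the guarantee of the first method for the estimand of the second.

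## 3. Analysis challenges and statistical model

Consider one perturbation-gene pair. For cell $i\in\{1,\dots,n\}$, let $p_i\in\{0,1\}$ be the perturbation indicator, $g_i$ the gRNA count, $m_i$ the gene count, $z_i$ a vector of covariates, and $\lambda_i>0$ the baseline expression rate. We observe $(m_i,g_i,z_i)$. Given all of the $(z_i,\lambda_i)$, we assume that the cells are independent and that

$$(p_i,g_i)\sim Q(\cdot\mid z_i);\qquad m_i\mid(p_i,g_i)\sim \mathrm{Pois}\big(\lambda_i e^{\beta p_i}\big). \tag{1}$$

The target is the log fold change $\beta\in[-B,B]$. We call $Q$ the *gRNA law*. We write $f(g\mid z)$ for its marginal in $g$, $q=q(g,z)=Q(p=1\mid g,z)$ for the posterior perturbation probability, and $\pi=Q(p=1\mid z)$.

In the terminology of Sarkar and Stephens (2021), model (1) keeps the Poisson measurement model and imposes no expression model. The $\lambda_i$ may depend on the covariates in any way, may be dependent across cells, and may contain outliers. Negative binomial GLM-EIV is the special case in which the $\lambda_i$ are independent gamma variables with log-linear means and $Q$ is a mixture of two GLMs.

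There are three difficulties: the treatment is latent, there are $n$ nuisance parameters, and very few cells may be perturbed. Fix $\alpha\in(0,1/8]$. We call a confidence set *valid* over a family of gRNA laws if it covers $\beta$ with probability at least $1-\alpha$ for every $n$, every $\beta$, every law in the family, and all values of $(z_i,\lambda_i)_{i\le n}$.

## 4. The decoy test

Keeping each transcript independently with a fixed probability ("thinning") multiplies a Poisson rate by that probability. We can therefore apply a simulated perturbation, or *decoy*, to a cell without knowing $\lambda_i$ or $p_i$. Let $\beta^+=\max(\beta,0)$.

**Algorithm 1 (decoy test).** The inputs are a hypothesized pair $(\beta,Q)$, an integer $K\ge1$, and any real-valued statistic $W$.

1. Set $g_{i0}=g_i$. Draw $(p_{ik},g_{ik})\sim Q(\cdot\mid z_i)$ independently for $k=1,\dots,K$.
2. Draw $\tilde m_i\sim\mathrm{Bin}\big(m_i,\ \exp\{\beta\sum_{k=1}^Kp_{ik}-K\beta^+\}\big)$ independently across cells.
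3. For $j\in\{0,\dots,K\}^n$, let $W_j=W\big((\tilde m_i,g_{ij_i},z_i)_{i\le n}\big)$. Let $W_0$ be the value at $j=(0,\dots,0)$.
4. Draw $V\sim\mathrm{Unif}(0,1)$ and return the $p$-value $(K+1)^{-n}\big[\#\{j:W_j>W_0\}+V\,\#\{j:W_j=W_0\}\big]$.

As with any randomization test, one may sample $j$ at random in place of enumerating it.

**Theorem 1.**

(a) *If (1) holds with the hypothesized $(\beta,Q)$, then the $p$-value is uniform on $(0,1)$, for all $n$, $K$, $W$ and $(z_i,\lambda_i)_{i\le n}$.*

(b) *More generally, let the treatments and proxies $(p_i,g_i)\sim Q(\cdot\mid z_i)$ be independent and take values in arbitrary spaces. Suppose that the outcomes are drawn independently from $T_{p_i}(y_i,\cdot)$, where the $y_i$ are fixed unknown baselines and the null hypothesis specifies commuting Markov kernels $T_p$. The $p$-value remains uniform if step 2 passes the outcome through $T_{p_{i1}},\dots,T_{p_{iK}}$.*

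When $Q$ is known, the values of $\beta$ that are not rejected form a confidence set with coverage exactly $1-\alpha$. When $Q$ is known only to lie in some family, maximizing the $p$-value over that family gives a valid set. The statistic $W$ can be built from a GLM-EIV fit, and a poor expression model then affects only power.

Part (b) includes the linear errors-in-variables model $m_i=y_i+\beta p_i$ with a continuous latent predictor. There, step 2 adds $\beta\sum_{k\geq 1}p_{ik}$ to the outcome.

## 5. Efficient inference without an expression model

### 5.1 Estimation and inference

Suppose that $Q=Q_\eta$ with $\eta$ unknown, and let $\theta=(\beta,\eta)$. Averaging over one decoy leads to the *decoy functions*

$$\psi_\theta(m,g,z)=\sum_{p',g'}Q_\eta(p',g'\mid z)\,H(g,g',z)\,\big(1-se^{\beta p'}\big)^m. \tag{2}$$

Here $s\in(0,e^{-B}/2]$ is rational, and

$$H(g,g',z)=\mathbb I(z\in Z)\big[\mathbb I(g=a,g'=b)-\mathbb I(g=b,g'=a)\big]$$

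for counts $a,b$ and a box $Z$ with rational corners. There are countably many such functions. Because $H$ is antisymmetric in $(g,g')$, every $\lambda$ satisfies

$$\mathbb E_\theta[\psi_\theta\mid\lambda,z]=\mathbb E\big[H(g,g',z)\exp\{-s\lambda e^{\beta(p+p')}\}\mid\lambda,z\big]=0. \tag{3}$$

Coverage requires one assumption on the family $Q_\eta$.

**(A1)** The parameter $\eta$ ranges over a compact convex subset of a Euclidean space (of dimension zero if $Q$ is known). The map $\eta\mapsto Q_\eta(\cdot\mid z)\in\ell^1$ is twice continuously differentiable, with derivatives bounded uniformly in $(\eta,z)$.

Efficiency requires two assumptions on the true distribution $P$. Let $h_0$ and $h_1$ be the mass functions of $m$ given $z$ in unperturbed and perturbed cells.

**(A2)** The $(z_i,\lambda_i)$ are i.i.d. with $\mathbb E\lambda<\infty$. For almost every $z$, the ratio $h_1/h_0$ is bounded in $m$ if $\beta\le0$, and $h_0/h_1$ is bounded in $m$ if $\beta>0$.

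**(A3)** The true $\theta$ is an interior point, and the law of $(p,g,z)$ is differentiable in quadratic mean at $\eta$. The law of $(g,z)$ identifies $\eta$ and has nonsingular Fisher information. Also, $\mathbb V(q\mid z)>0$ almost surely.

These assumptions cover Poisson and negative binomial GLM-EIV with bounded offsets, bounded full-rank covariates, and a positive perturbation effect on the gRNA count.

Let $\mathcal N\subset L^2(P)$ be the closed span of the decoy functions at the true $\theta$. Let $S=(S_\beta,S_\eta)$ be the score for $\theta$, and let $I_*$ be the covariance matrix of its projection onto $\mathcal N$. Set $\sigma_*^2=(I_*^{-1})_{11}$ and $\zeta_\alpha=\Phi^{-1}(1-\alpha/2)$.

**Theorem 2.** *Under (A1) there is an interval $C_n$, constructed without knowledge of the expression distribution, with the following properties.*

(a) *It is valid over the family $\{Q_\eta\}$.*

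(b) *Under (A2) and (A3), the matrix $I_*$ is invertible and $\sqrt n\,|C_n|\le2\zeta_\alpha\sigma_*+o_P(1)$.*

(c) *Suppose also that the law of $\lambda$ given $z$ is almost surely atomless. Then*
$$\mathcal N=\{\psi\in L^2(P):\mathbb E[\psi\mid\lambda,z]=0\},$$
*and $\sigma_*^2$ is the semiparametric efficiency bound. If valid intervals $C_n'$ satisfy $\sqrt n\,|C_n'|\le c+o_P(1)$, then $c\ge2\zeta_\alpha\sigma_*$.*

Section A.6 defines $C_n$. Its calibration is designed for a short proof and is uninformative until $n$ is extremely large. Theorem 2 establishes what is attainable; Algorithm 1 needs no such calibration.

### 5.2 Rare perturbations

We next compare $\sigma_*$ with the precision of an oracle that knows the law of $(z,\lambda)$. A correctly specified GLM-EIV has asymptotic variance at least that of the oracle.

Suppose that $\pi=\pi(\eta)$ does not depend on $z$. Let $\sigma_\beta^2$ and $\sigma_\pi^2$ be the oracle's Cramér–Rao bounds for $\beta$ and $\pi$, computed from $I=\mathbb E[SS^T]$. Let $i_1$ be the information about $\beta$ in one cell known to be perturbed. Define

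$$\kappa=\min\Big\{1,\ \frac{1}{\pi i_1\sigma_\beta^2},\ \frac{\pi}{\sigma_\pi^2}\Big\}.$$

This quantity equals one when the perturbations are observed. In general it measures how much of that precision the oracle retains.

**Theorem 3.** *Assume (A1)–(A3), that $\pi$ does not depend on $z$, that $\beta\le0$, and that $h_1\le Mh_0$ for a constant $M$.*

(a) *The efficiency relative to the oracle satisfies*
$$\frac{\sigma_\beta^2}{\sigma_*^2}\ \ge\ 1-\frac{16M\pi}{(1-\pi)\kappa}.$$

(b) *Suppose that $Q$ is known and $M\pi\le1/36$. Let $K=\lfloor(2M\pi)^{-1/2}\rfloor$. There is a statistic $W$, depending on $P$, for which the level-$\alpha$ decoy test of $\beta$ has limiting power at least*
$$\Phi\Big(\frac{x}{\sigma_*}\big(1-6\sqrt{M\pi}\big)^{1/2}-\Phi^{-1}(1-\alpha)\Big)$$
*against $\beta+x/\sqrt n$, for every $x>0$. The same holds for $-W$ against $\beta-x/\sqrt n$.*

For Poisson or negative binomial counts with baseline mean at most $\mu$, one can take $M=\exp\{(1-e^\beta)\mu\}$. If $M$ stays bounded and $\pi/\kappa\to0$, the loss from dropping the expression model vanishes. For known $Q$, so does the further loss from insisting on an exact test.

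## 6. Inference without a gRNA model

Suppose now that there are no covariates, that the $\lambda_i$ are i.i.d. from an unknown law $F$, and that $\pi\le\bar\pi$ for a given $\bar\pi\in(0,1/4]$. We compare the case of known $Q$ with the case of entirely unknown $Q$. In each case we call an interval *honest* if it has coverage at least $1-\alpha$ for all values of the unknown quantities.

We evaluate length over the class $\mathcal F$ of laws with $\mathbb E\lambda\ge1/\Lambda$ and $\mathbb E\lambda^3\le\Lambda^3$, where $\Lambda\ge e^B$. Let $N=n\mathbb V(q)$. This is the effective number of perturbed cells, and it equals $n\pi(1-\pi)$ for a perfect proxy. Define

$$\ell(N)=\begin{cases}\min\Big\{1,\ \dfrac1{\sqrt N}\Big\}&\text{if $Q$ is known},\\[3mm] \min\Big\{1,\ \dfrac1{|\beta|\sqrt N}+\min\Big(\bar\pi|\beta|,\ \dfrac1{\beta^2\sqrt N}\Big)\Big\}&\text{if $Q$ is unknown},\end{cases}$$

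with the convention $1/0=\infty$.

**Theorem 4.** *In this setting there are constants $c,C>0$, depending only on $(B,\Lambda,\alpha)$, such that the following hold for every $n$.*

(a) *Suppose that $Q$ is known, or that $Q$ is unknown and $g$ is binary. There is an honest interval whose length is at most $C\ell(N)$ with probability at least $1-2\alpha$, for all $\beta$, $Q$ and $F\in\mathcal F$.*

(b) *For every $|\beta|\le B/2$ and every $Q$ with $\pi\le\bar\pi/2$, there is an $F\in\mathcal F$ under which every honest interval has length at least $c\ell(N)$ with probability at least $1/2$. This holds for binary and for count-valued $g$.*

(c) *Suppose that $Q$ is unknown but it is known that $\lambda_i\equiv1$. For every $|\beta|\le B/2$ and every $Q$, every honest interval has length at least $c\min\{1,(n\beta^2\,\mathbb Eq^2)^{-1/2}\}$ with probability at least $1/2$.*

A thresholded gRNA count is a binary proxy. Part (a) therefore gives an honest interval at every fixed threshold, and the threshold affects the length bound only through $N$. For count-valued $g$ and unknown $Q$, Section B.2 proves the upper bound with $N$ replaced by $(\sum_iw_iq_i)^2$, where the $w_i$ are any centered, normalized scores computed from the gRNA counts.

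Once the effect is detectable, meaning that $|\beta|\sqrt N\ge1$, the ratio of the two optimal lengths is of order between $|\beta|^{-1}$ and $\beta^{-2}$. Since $n\mathbb Eq^2=N+n\pi^2$, part (c) shows that the factor $|\beta|^{-1}$ persists under a known expression distribution whenever $\mathbb V(q)\ge\pi^2$.

## 7. Discussion

We have shown that randomization inference on an effect size does not require observing the treatment. It suffices to be able to simulate the treatment, its proxy, and its effect, provided that effects commute.

The results have limits. They assume a common fold change, and they assume that the perturbation and gRNA count are independent of baseline expression given the covariates. The decoy test uses auxiliary randomness. Theorem 3 concerns knockdowns, and Theorem 4 excludes covariates. We have not evaluated the methods numerically.

The work nearest to Theorem 1 inverts randomization tests by removing the hypothesized effect of an observed treatment (Imbens and Rosenbaum, 2005). With imperfectly observed treatments, Ferman and Finamor (2026) give exact tests of a zero effect under ambiguous record linkage, and Deutsch and Katsevich (2025) use noisy proxies to improve the power of tests. Our decoys borrow the idea of exchangeable synthetic copies from Candès et al. (2018). Gerard (2020) used thinning to add known effects to RNA-seq data. We know of no earlier use of these ideas to test a nonzero effect of a latent treatment exactly.

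Large-sample methods for latent treatments include those of Ma and Wang (2012) and Kurbucz (2026), who take membership probabilities as given, and that of Zhou and Tchetgen Tchetgen (2024), who use a second proxy. Estimating functions that are unbiased given a latent variable are central to Tsiatis and Ma (2004) and Bonhomme (2012); Theorem 2 describes them explicitly for model (1). The interval $C_n$ combines regularized moment weighting (Carrasco and Florens, 2000), a preliminary confidence set (Berger and Boos, 1994), and a finite-sample correction in the spirit of Romano and Wolf (2000).

Chen, Hu and Lewbel (2008) and DiTraglia and García-Jimeno (2019) used three moments to identify the additive effect of a misclassified regressor. The latter authors also noted that identification weakens for small effects. Theorem 4 builds on this idea and supplies matching nonasymptotic bounds for count data. Its proof compares moments by polynomial interpolation, as do Wu and Yang (2020).

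## Appendix A. Theoretical details for the decoy methods

### A.1 Organization

Section A.2 fixes notation, and Section A.3 proves Theorem 1. Sections A.4 and A.5 describe the span of the decoy functions and show that they identify $\theta$. Sections A.6–A.8 prove the three parts of Theorem 2. Sections A.9 and A.10 prove Theorem 3. Appendix B proves Theorem 4.

### A.2 Notation

We suppress $z$ when it is held fixed, and we write $q_g=q(g,z)$. For $u\in\ell^1$ and a positive mass function $h$, let

$$\hat u(s)=\sum_mu(m)(1-s)^m;\qquad\|u\|_h^2=\sum_m\frac{u(m)^2}{h(m)}.$$

Thinning with retention probability $y>0$ sends $\hat u(s)$ to $\hat u(ys)$. Thinning operators therefore commute and are injective. By Cauchy–Schwarz, every Markov operator $A$ satisfies

$$\|Au\|_{Ah}\le\|u\|_h. \tag{4}$$

From Section A.4 onward, $T_0$ and $T_1$ denote thinning with retention probabilities $e^{-\beta^+}$ and $e^{\beta-\beta^+}$. One of them is the identity, which we write as $1$. Let $h$ be the mass function, given $z$, of a $\mathrm{Pois}(\lambda e^{\beta^+})$ count. Define

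$$A_q=(1-q)T_0+qT_1;\qquad h_q=A_qh.$$

Then $h_q$ is the law of $m$ given $(g,z)$, in agreement with the earlier meanings of $h_0$ and $h_1$. By (A2), there is a finite $M_z$ such that $h_q\le M_zh$ for all $q$. With $\dot h_1=\partial h_1/\partial\beta$, we have

$$S_\beta=q\dot h_1/h_q;\qquad i_1=\mathbb E\|\dot h_1\|_{h_1}^2\le e^\beta\,\mathbb E\lambda.$$

We use paths that move $\theta$ to $\theta+tx$ and multiply the law of $(z,\lambda)$ by $1+t\xi(z,\lambda)$, where $\xi$ is bounded and has mean zero. By (A2) and (A3), these paths are differentiable in quadratic mean for the complete data, and hence for the observed data. Their scores are $x^TS+\mathbb E[\xi\mid m,g,z]$.

### A.3 Exactness of the decoy test

Write $p_{i0}=p_i$. Given all of the real and decoy pairs, the $\tilde m_i$ are independent, and

$$\tilde m_i\sim\mathrm{Pois}\Big(\lambda_i\exp\Big\{\beta\sum_{k=0}^Kp_{ik}-K\beta^+\Big\}\Big).$$

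This law is symmetric in $p_{i0},\dots,p_{iK}$. In part (b), the corresponding law is obtained by passing $y_i$ through $T_{p_{i0}},\dots,T_{p_{iK}}$, and it is symmetric because the kernels commute.

The $K+1$ pairs in each cell are i.i.d. Hence the law of the array $(\tilde m_i,g_{i0},\dots,g_{iK})_{i\le n}$ is unchanged by a separate cyclic shift of the gRNA counts within each cell.

Apply an independent, uniformly distributed shift $j\in\{0,\dots,K\}^n$. It preserves the law of the array, preserves the multiset of values of $W$, and replaces $W_0$ with $W_j$. The $p$-value is therefore distributed as the randomized rank of a uniformly chosen member of a finite multiset, divided by the size of the multiset. This is uniform on $(0,1)$. $\square$

### A.4 The span of the decoy functions

For $\psi\in L^2(P)$ and $k\ge0$, let $\delta_k$ be the point mass at $k$ and define

$$c_k(\psi,z)=\sum_gf(g)\sum_m(A_{q_g}\delta_k)(m)\,\psi(m,g,z).$$

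Then

$$\mathbb E[\psi\mid\lambda,z]=\sum_kc_k(\psi,z)\,\mathrm{Pois}(k;\lambda e^{\beta^+}), \tag{5}$$

and the series converges absolutely almost surely. Because (3) holds for every $\lambda$, all of the $c_k$ vanish when $\psi$ is a decoy function.

**Lemma 1.** *Assume (A2) and (A3). A function $r\in L^2(P)$ is orthogonal to $\mathcal N$ if and only if, for almost every $z$,*
$$r=A_qu/h_q\quad\text{for some }u=u_z\text{ with }\|u\|_h<\infty. \tag{6}$$
*Such an $r$ is orthogonal to every $\psi\in L^2(P)$ whose coefficients $c_k$ all vanish almost surely.*

**Proof.** Suppose that (6) holds. By (4) and Cauchy–Schwarz,

$$\sum_gf(g)\sum_m(A_{q_g}|u|)(m)\,|\psi(m,g,z)|\le\|u\|_h\,\mathbb E[\psi^2\mid z]^{1/2}<\infty.$$

Fubini's theorem then gives $\mathbb E[r\psi\mid z]=\sum_ku(k)c_k(\psi,z)$. This proves the last assertion, and it shows that $r\perp\mathcal N$.

Conversely, suppose that $r\perp\mathcal N$. For $g$ with $f(g)>0$, set $v_g=r(\cdot,g,z)h_{q_g}$. For the decoy function (2),

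$$\mathbb E[r\psi_\theta\mid z]=\sum_{g,g'}f(g)f(g')H(g,g',z)\,\widehat{A_{q_{g'}}v_g}\big(se^{\beta^+}\big).$$

The boxes $Z$ determine finite signed measures, and the rational values of $s$ determine a power series. Thus, for almost every $z$,

$$A_{q_b}v_a=A_{q_a}v_b\quad\text{for all $a,b$ in the support of $f$.} \tag{7}$$

By (A3) we can choose $a,b$ with $q_a\ne q_b$. Since $A_q$ is affine in $q$ and either $A_0$ or $A_1$ is the identity, there are reals $y_a,y_b$ with $y_aA_{q_a}+y_bA_{q_b}=1$. Set $u=y_av_a+y_bv_b$. By (7),

$$A_{q_g}u=(y_aA_{q_a}+y_bA_{q_b})v_g=v_g\quad\text{for every }g.$$

Finally, $\|v_g\|_h^2\le M_z\|v_g\|_{h_{q_g}}^2=M_z\mathbb E[r^2\mid g,z]<\infty$. Hence $\|u\|_h<\infty$. $\square$

### A.5 Identification

Enumerate the decoy functions as $\psi^{(1)},\psi^{(2)},\dots$, and let $\Psi_\theta=(2^{-k}\psi^{(k)}_\theta)_{k\ge1}\in\ell^2$. Then $\|\Psi_\theta\|\le1$.

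The first two derivatives of $\Psi_\theta$ in $\theta$ are uniformly bounded. This follows from (A1) and from the fact that $my(1-y)^{m-1}$ and $\binom m2y^2(1-y)^{m-2}$ are binomial probabilities.

Let $\mu(\theta')=\mathbb E\Psi_{\theta'}$, and let $G$ be the derivative of $\mu$ at the true $\theta$. By (3), $\mu(\theta)=0$. Differentiating the identity $\mathbb E_{\theta'}\Psi_{\theta'}=0$ gives $G=-\mathbb E[\Psi_\theta S^T]$.

**Lemma 2.** *Under (A1)–(A3), $G$ is injective, $I_*$ is invertible, and $\|\mu(\theta')\|\ge c|\theta'-\theta|$ for some $c>0$ and all $\theta'$.*

**Proof.** Each of $Gx=0$ and $x^TI_*x=0$ is equivalent to $x^TS\perp\mathcal N$. In that case Lemma 1 gives $x^TS=A_qu/h_q$, so that

$$x_\eta^T\,\partial_\eta\log f(g\mid z)=\mathbb E[x^TS\mid g,z]=\sum_mu(m).$$

The right side depends only on $z$, and the left side has mean zero given $z$. Both sides therefore vanish, and (A3) gives $x_\eta=0$.

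Now $x_\beta q\dot h_1=A_qu$ at two distinct values of $q$. Both sides are affine in $q$, so the equation holds for all $q$. Taking $q=0$ gives $u=0$. Taking $q=1$ then gives $x_\beta=0$, because $\dot h_1\neq0$. This proves the first two claims.

Next suppose that $\mu(\theta')=0$, and mark quantities computed at $\theta'$ with a prime. Let $L(s)=\mathbb E[e^{-\lambda s}\mid z]$, and define the commuting operators

$$DL(s)=L(e^\beta s)-L(s);\qquad D'L(s)=L(e^{\beta'}s)-L(s). \tag{8}$$

For almost every $z$, all $a,b$, and all admissible $s$, the equation $\mu(\theta')=0$ reads

$$f(a)f'(b)(1+q_aD)(1+q_b'D')L(s)=f(b)f'(a)(1+q_bD)(1+q_a'D')L(s).$$

Letting $s\to0$ and summing over $b$ gives $f=f'$, and so $\eta'=\eta$. On the support of $f$, the display then reduces to $(q_a-q_b)(D-D')L(s)=0$. Since $L$ is strictly decreasing, $\beta'=\beta$.

Thus $\mu$ is continuous on a compact set, vanishes only at $\theta$, and has an injective derivative there. The last claim follows. $\square$

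### A.6 Construction and coverage of $C_n$

Let $\tau=\log n$. Split the cells into a pilot set of size $n_1=\lceil n/\tau\rceil$ and a main set of size $n_2=n-n_1$. Write $\mathbb P_1$ and $\mathbb P_2$ for the corresponding averages. Let

$$\epsilon_n=\tau^{-2}+2/\tau+\tau^2/n_2+2\tau/\sqrt{n_2}.$$

If $n<10$ or $\epsilon_n\ge\alpha$, return $[-B,B]$. Otherwise proceed as follows.

1. Let $\hat\theta$ minimize $\|\mathbb P_1\Psi_{\theta'}\|$. Set $\hat G=\mathbb P_1\partial_\theta\Psi_{\hat\theta}$ and $\hat\Sigma=\mathbb P_1(\Psi_{\hat\theta}\otimes\Psi_{\hat\theta})$.
2. Let $\hat w\in\ell^2$ minimize $\langle w,\hat\Sigma w\rangle+\|w\|^2/\tau$ subject to $\hat G^*w=e_1$. If no $w$ is feasible, return $[-B,B]$.
3. Set $\varphi_{\theta'}=\langle\hat w,\Psi_{\theta'}\rangle$ and $\hat\sigma_{\theta'}^2=\mathbb P_2\varphi_{\theta'}^2+\|\hat w\|^2/\tau$. Retain $\theta'$ if
$$\sqrt{n_2}\,\|\mathbb P_2\Psi_{\theta'}\|\le\tau\quad\text{and}\quad\sqrt{n_2}\,|\mathbb P_2\varphi_{\theta'}|\le\zeta_{\alpha-\epsilon_n}\hat\sigma_{\theta'}. \tag{9}$$
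4. Let $C_n$ be the convex hull of the first coordinates of the retained points.

To prove coverage, condition on the pilot set and on all $(z_i,\lambda_i)$. At the true $\theta$, the summands in (9) are independent and have mean zero by (3). By Markov's inequality, the first condition in (9) fails with probability at most $\tau^{-2}$.

The second condition is unchanged by rescaling $\hat w$, so we may take $\|\hat w\|=1$ and $|\varphi_\theta|\le1$. Let $v=\mathbb E[\mathbb P_2\varphi_\theta^2]$. By Chebyshev's inequality, $\hat\sigma_\theta^2\ge v+1/(2\tau)$ except with probability at most $\tau^2/n_2$. It remains to bound the probability that

$$\sqrt{n_2}\,|\mathbb P_2\varphi_\theta|>\zeta_{\alpha-\epsilon_n}\sqrt{v+1/(2\tau)}.$$

*Case 1: $v<\tau^{-2}$.* Since $\zeta_{\alpha-\epsilon_n}>1$, Chebyshev's inequality bounds the probability by $2\tau v\le2/\tau$.

*Case 2: $v\ge\tau^{-2}$.* The Berry–Esseen theorem states that a standardized sum of independent centered variables $X_i$ is within $0.56\sum\mathbb E|X_i|^3/(\sum\mathbb EX_i^2)^{3/2}$ of $N(0,1)$ in Kolmogorov distance (Shevtsova, 2010). Here that bound is at most $(n_2v)^{-1/2}\le\tau/\sqrt{n_2}$. The probability is therefore at most $\alpha-\epsilon_n+2\tau/\sqrt{n_2}$.

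In both cases the failure probabilities sum to at most $\alpha$. This proves Theorem 2(a). $\square$

### A.7 Length of $C_n$

For fixed $\theta'$ and $k\in\{1,2\}$, we have $\mathbb E\|\mathbb P_k\Psi_{\theta'}-\mu(\theta')\|\le n_k^{-1/2}$. Apply the bounded differences inequality on a grid of mesh $1/n$, and use the Lipschitz property of $\Psi$. This gives

$$\sup_{\theta'}\|\mathbb P_k\Psi_{\theta'}-\mu(\theta')\|=O_P\big(\sqrt{\tau/n_k}\big)=O_P(\tau/\sqrt n).$$

By Lemma 2, $\hat\theta$ and all retained points lie within $O_P(\tau/\sqrt n)$ of $\theta$.

Let $\Sigma=\mathbb E[\Psi_\theta\otimes\Psi_\theta]$. Chebyshev's inequality at $\theta$ and the derivative bounds show that $\hat G$ and $\mathbb P_2\partial_\theta\Psi_\theta$ are within $O_P(\tau/\sqrt n)$ of $G$ in operator norm. Likewise, $\hat\Sigma$ and $\mathbb P_2(\Psi_{\theta'}\otimes\Psi_{\theta'})$ are within $O_P(\tau/\sqrt n)$ of $\Sigma$, uniformly over retained $\theta'$.

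The minimum of $\mathbb E\psi^2$ over $\psi\in\mathcal N$ with $\mathbb E[\psi S]=-e_1$ is $e_1^TI_*^{-1}e_1=\sigma_*^2$. The functions $\langle w,\Psi_\theta\rangle$ are dense in $\mathcal N$. Because $G^*$ is surjective, a small violation of the constraint can be repaired by a small change in $w$. Therefore

$$\inf\{\langle w,\Sigma w\rangle:G^*w=e_1\}=\sigma_*^2.$$

Any fixed $w$ with $G^*w=e_1$ becomes feasible in step 2 after an $o_P(1)$ change. The minimum in step 2 is thus at most $\sigma_*^2+o_P(1)$. It follows that $\|\hat w\|^2=O_P(\tau)$, and that $\hat\sigma_{\theta'}^2\le\sigma_*^2+o_P(1)$ uniformly over retained points.

Taylor's theorem and the constraint $\hat G^*\hat w=e_1$ give, again uniformly over retained points,

$$\mathbb P_2\varphi_{\theta'}=\mathbb P_2\varphi_\theta+(\beta'-\beta)+O_P(\tau^{5/2}/n).$$

By (9), every retained $\beta'$ lies within $(\zeta_\alpha\sigma_*+o_P(1))/\sqrt n$ of $\beta-\mathbb P_2\varphi_\theta$. This proves Theorem 2(b). $\square$

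### A.8 The efficiency bound

Let $\mathcal U=\{\psi\in L^2(P):\mathbb E[\psi\mid\lambda,z]=0\}$. This is a closed subspace that contains $\mathcal N$.

Suppose that $\psi\in\mathcal U$ and that $\lambda$ is atomless given $z$. For almost every $z$, the series (5) converges absolutely and vanishes at uncountably many $\lambda$, so all of its coefficients vanish. If also $\psi\perp\mathcal N$, then Lemma 1 gives $\psi\perp\psi$. Hence $\mathcal U=\mathcal N$.

Among mean-zero functions, $\mathcal U$ is the orthogonal complement of the nuisance scores $\mathbb E[\xi\mid m,g,z]$. Thus $I_*$ is the efficient information. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 25.21 and Lemma 25.25) now states that, for any estimators $\hat\beta_n$ and any $y>0$,

$$\sup_{\mathcal I}\ \liminf_n\ \max_{\mathcal I}\ \mathbb P\big(\sqrt n\,|\hat\beta_n-\beta_n|>y\big)\ge2\Phi(-y/\sigma_*).$$

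Here $\mathcal I$ ranges over finite sets of paths from Section A.2, each evaluated at $t=n^{-1/2}$, and $\beta_n$ is the corresponding value of $\beta$.

Let $\hat\beta_n$ be the midpoint of $C_n'$. By contiguity, $\sqrt n|C_n'|\le c+o_P(1)$ along each path. By validity, the left side of the display is at most $\alpha$ for every $y>c/2$. Hence $c\ge2\zeta_\alpha\sigma_*$, proving Theorem 2(c). $\square$

### A.9 Comparison with the oracle

Here $\beta\le0$, so $T_0=1$ and $h=h_0$. Set $\epsilon^2=4M\pi/(1-\pi)$. We first show that every element of $\mathcal N^\perp$ is close to a function of $(m,z)$.

Let $r\perp\mathcal N$, and take $u$ as in (6). Set $\phi_0=u/h_0$ and $\phi_1=T_1u/h_1$. For fixed $z$, Bayes' rule gives $r-\phi_0=\mathbb E[p(\phi_1-\phi_0)\mid m,g,z]$. By Jensen's inequality and (4),

$$\mathbb E[(r-\phi_0)^2\mid z]\le\pi\sum_mh_1(\phi_1-\phi_0)^2\le\pi(1+\sqrt M)^2\|u\|_{h_0}^2\le\epsilon^2\,\mathbb E[\phi_0^2\mid z].$$

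The last step uses $M\ge1$ and $h_\pi\ge(1-\pi)h_0$. Conditionally on $z$, the sine of the angle between $r$ and $\phi_0$ is therefore at most $\epsilon$. Since $\phi_0$ does not depend on $g$, integrating over $z$ gives, in $L^2(P)$,

$$\|r-\mathbb E[r\mid m,z]\|\le\epsilon\|r\|. \tag{10}$$

Next let $S_x=x^TS$, and let $\dot\pi$ be the derivative of $\pi$ in the direction $x$. Since $h_\pi$ is the law of $m$ given $z$,

$$\mathbb E[S_x\mid m,z]=\big[\dot\pi(h_1-h_0)+\pi x_\beta\dot h_1\big]/h_\pi.$$

We have $\|h_1-h_0\|_{h_0}^2\le M$ and $\|\dot h_1\|_{h_0}^2\le M\|\dot h_1\|_{h_1}^2$. Also, $|\dot\pi|\le\sigma_\pi\|S_x\|$ and $|x_\beta|\le\sigma_\beta\|S_x\|$ by Cauchy–Schwarz. Hence

$$\|\mathbb E[S_x\mid m,z]\|\le\sqrt{\frac M{1-\pi}}\,\big(\sigma_\pi+\pi\sigma_\beta\sqrt{i_1}\big)\|S_x\|\le\frac{\epsilon}{\sqrt\kappa}\|S_x\|. \tag{11}$$

By (10) and (11), $|\mathbb E[S_xr]|\le2\epsilon\kappa^{-1/2}\|S_x\|\|r\|$ for all $r\perp\mathcal N$. Pythagoras' theorem gives $I_*\succeq(1-4\epsilon^2/\kappa)I$, and Theorem 3(a) follows. $\square$

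### A.10 Power of the decoy test

We have $T_1h_q=A_qh_1\le Mh_q$. Together with (4), this gives $\|T_1u\|_{h_q}\le\sqrt M\|u\|_{h_q}$. Therefore

$$\|(A_\pi-1)u\|_{h_q}\le\pi(1+\sqrt M)\|u\|_{h_q};\qquad A_\pi h_q\le\big(1+\pi(M-1)\big)h_q. \tag{12}$$

In particular, $v=A_\pi^{-1}\dot h_1$ exists as a Neumann series, and $\mathbb E\|v\|_{h_0}^2<\infty$. Set $R=(q-\pi)v$. Then $q\dot h_1-R=A_q(\pi v)$, so Lemma 1 gives $S_\beta-R/h_q\perp\mathcal N$. It follows that

$$\sigma_*^{-2}\le J:=\mathbb E\|R\|_{h_q}^2<\infty.$$

Under the null hypothesis, $\tilde m$ has law $A_\pi^Kh_q$ given the real gRNA count and $z$. Take $W$ to be the sum over cells of

$$\chi(\tilde m,g,z)=\frac{(A_\pi^KR)(\tilde m)}{(A_\pi^Kh_q)(\tilde m)}=\frac{(q-\pi)(A_\pi^{K-1}\dot h_1)(\tilde m)}{(A_\pi^Kh_q)(\tilde m)}.$$

For a single cell, write $\chi_k=\chi(\tilde m,g_k,z)$ and $J_K=\mathbb E\chi_0^2$. By (4), $J_K\le J$. By (12),

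$$J_K\ge\frac{(1-\pi(1+\sqrt M))^{2K}}{(1+\pi(M-1))^K}\,J\ge(1-4KM\pi)J.$$

Let $U=\chi_0-(K+1)^{-1}\sum_{k=0}^K\chi_k$. By exchangeability, $\mathbb EU=0$ and $\mathbb EU^2\le J_K$.

To compute $\mathbb E[US_\beta]$, condition on $g_0=a$ and $g_1=b$, and interchange the names $a$ and $b$ in the term containing $\chi_1$. This gives

$$\mathbb E[(\chi_0-\chi_1)S_\beta\mid z]=\sum_{a,b}f(a)f(b)\sum_m\chi(m,a,z)\big[A_\pi^{K-1}(q_aA_{q_b}-q_bA_{q_a})\dot h_1\big](m).$$

The sums converge absolutely by Cauchy–Schwarz. Since $q_aA_{q_b}-q_bA_{q_a}=q_a-q_b$ and $\sum_bf(b)q_b=\pi$, the right side equals $\mathbb E[\chi_0^2\mid z]$. Thus $\mathbb E[US_\beta]=KJ_K/(K+1)$. With the stated choice of $K$,

$$\frac{\mathbb E[US_\beta]^2}{\mathbb EU^2}\ge\Big(1-\frac2{K+1}-4KM\pi\Big)J\ge\frac{1-6\sqrt{M\pi}}{\sigma_*^2}. \tag{13}$$

For uniformly distributed $j$, the statistic $W_j$ is a sum of conditionally independent terms. By the law of large numbers and Lindeberg's theorem, its conditional law, centered and divided by $\sqrt n$, converges to $N(0,\mathbb EU^2)$ in probability under the null hypothesis. By contiguity, the same holds at $\beta+x/\sqrt n$.

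The observed statistic, centered and scaled in the same way, is $n^{-1/2}\sum_iU_i$. By Le Cam's third lemma, it converges at $\beta+x/\sqrt n$ to $N(x\,\mathbb E[US_\beta],\mathbb EU^2)$. Together with (13), this proves Theorem 3(b). $\square$

## Appendix B. Theoretical details for the optimal interval length

Constants in this appendix depend only on $(B,\Lambda,\alpha)$. Let $L(s)=\mathbb E_Fe^{-\lambda s}$, and let $D,D'$ be as in (8).

### B.1 Reduction to three moments

Fix $\beta,\beta'\in[-B,B]$, $\pi,\pi'\in[0,1/4]$ and $\rho\in\mathbb R$. There is a signed measure $\nu$ on $\{0,\beta,\beta',\beta+\beta'\}$, not depending on $L$, such that

$$\big[D(1+\pi'D')-\rho D'(1+\pi D)\big]L(s)=\int L(e^ts)\,d\nu(t). \tag{14}$$

Write $|\nu|_3=\max_{0\le k\le3}|\int t^kd\nu|$, $\omega=1/2-\pi$, and $\omega'=1/2-\pi'$.

**Lemma 3.** *We have*
$$|\nu|_3\asymp|\beta-\rho\beta'|+|\beta|\,|\omega\beta-\omega'\beta'|+|\beta|\,|\beta^2-\beta'^2|. \tag{15}$$

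**Proof.** Divide $\int e^{xt}d\nu(t)$ by $(1+\pi(e^{\beta x}-1))(1+\pi'(e^{\beta'x}-1))$. The divisor is a power series in $x$ with constant term one and bounded coefficients. The division therefore changes the largest of the first four coefficients, in absolute value, by at most a constant factor. The quotient is

$$\frac{e^{\beta x}-1}{1+\pi(e^{\beta x}-1)}-\rho\,\frac{e^{\beta'x}-1}{1+\pi'(e^{\beta'x}-1)},$$

and

$$\frac{e^y-1}{1+\pi(e^y-1)}=y+\omega y^2+\Big(\omega^2-\frac1{12}\Big)y^3+O(y^4).$$

The constant term of the quotient is zero, and the coefficient of $x$ is $\beta-\rho\beta'$. Up to a bounded multiple of this, the coefficient of $x^2$ is $\beta(\omega\beta-\omega'\beta')$. Up to bounded multiples of these two quantities, the coefficient of $x^3$ is $-\beta(\beta^2-\beta'^2)/12$. $\square$

List the four support points, with repetitions, as $t_0,\dots,t_3$. Newton's interpolation formula gives, for smooth $\phi$,

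$$\int\phi\,d\nu=\sum_{j=0}^3b_j\,\phi[t_0,\dots,t_j],\qquad b_j=\int\prod_{k<j}(t-t_k)\,d\nu(t). \tag{16}$$

Here $|b|\asymp|\nu|_3$. By the Hermite–Genocchi formula, the divided difference $\phi[t_0,\dots,t_j]$ is an average of $\phi^{(j)}/j!$ over points of $[-2B,2B]$.

**Lemma 4.** *For $F\in\mathcal F$, the norm of (14) in $L^2[0,e^{-B}]$ is at least $c|\nu|_3$.*

**Proof.** Enlarge $\mathcal F$ to allow an atom at zero, which makes it weakly compact. Consider the right side of (16) with $\phi(t)=L(e^ts)$, for arbitrary $|b|=1$, nodes in $[-2B,2B]$, and $F\in\mathcal F$.

The first three derivatives of $e^{-\lambda e^ts}$ in $t$ are bounded continuous functions of $\lambda e^ts$. By dominated convergence, the $L^2$ norm in $s$ is a continuous function of $(b,t_0,\dots,t_3,F)$ on a compact set. It suffices to show that this norm never vanishes.

Suppose that it does. Differentiate $k$ times in $s$ at zero, for $k=0,\dots,3$; the third moment bound permits this. Since $\mathbb E\lambda^k>0$, the functional $\phi\mapsto\sum_jb_j\phi[t_0,\dots,t_j]$ annihilates $1,e^t,e^{2t},e^{3t}$. By Hermite interpolation, every smooth function agrees at the nodes, with multiplicity, with a cubic polynomial in $e^t$. The functional is therefore zero. Applying it to $\prod_{k<j}(t-t_k)$ gives $b_j=0$ for each $j$, a contradiction. $\square$

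### B.2 Upper bound

Let $w_1,\dots,w_n$ be functions of the gRNA counts with $\sum w_i=0$ and $\sum w_i^2\le1$. Set $q_i=q(g_i)$, $d=\sum_iw_iq_i$, and $X_i(s)=(1-s)^{m_i}$ for $s\in[0,1]$.

We have $X_i(s)\in[0,1]$ and $\mathbb E[X_i\mid g_i]=(1+q_iD)L$. By Markov's inequality, the following bounds hold together in $L^2[0,1]$ with probability at least $1-\alpha$:

$$\Big\|\frac1n\sum_iX_i-(1+\pi D)L\Big\|\le\frac1{\sqrt{\alpha n}};\qquad\Big\|\sum_iw_iX_i-dDL\Big\|\le\frac1{\sqrt\alpha}. \tag{17}$$

Retain $\beta'\in[-B,B]$ if (17) holds with $(\beta,\pi,d,L)$ replaced by $(\beta',\pi',d',L')$, for some $\pi'\in[0,\bar\pi]$, some $|d'|\le\sqrt n$, and some Laplace transform $L'$. When $Q$ is known, require also that $d'=d$. The convex hull of the retained values is honest.

Suppose that (17) holds, that $\beta'$ is retained, and that $F\in\mathcal F$. Then

$$\|(1+\pi D)L-(1+\pi'D')L'\|\le\frac2{\sqrt{\alpha n}};\qquad\|dDL-d'D'L'\|\le\frac2{\sqrt\alpha}.$$

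The operator $D'$ is bounded from $L^2[0,1]$ to $L^2[0,e^{-B}]$. Apply $d'D'$ to the first difference and $1+\pi'D'$ to the second, and subtract. The terms in $L'$ cancel, leaving

$$\big\|[dD(1+\pi'D')-d'D'(1+\pi D)]L\big\|_{L^2[0,e^{-B}]}\le C.$$

If $d\ne0$, Lemma 4 with $\rho=d'/d$ shows that each term on the right of (15) is at most $C/|d|$.

When $Q$ is known, $\rho=1$, and so $|\beta-\beta'|\le C/|d|$.

When $Q$ is unknown and $\beta\neq0$, we use $\omega,\omega'\ge1/4$ and $|\omega-\omega'|\le\bar\pi$. The second term of (15) gives

$$|\beta-\beta'|\le C/|\beta d|+4\bar\pi|\beta|.$$

If $\beta\beta'\ge0$, the third term gives $|\beta-\beta'|\le C/(\beta^2|d|)$. If $\beta\beta'<0$, the second term gives $|\beta-\beta'|\le4|\omega\beta-\omega'\beta'|\le C/|\beta d|$.

We always have $|\beta-\beta'|\le2B$, which covers the excluded cases. Hence the interval has length at most $C\ell(d^2)$ on the event (17).

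Finally, take $w$ to be the unit vector proportional to $(q_i-\bar q)_i$ when $Q$ is known, and to $(g_i-\bar g)_i$ when $g$ is binary. If that vector vanishes, take $w=0$. In both cases,

$$d^2=\sum_i(q_i-\pi)^2-n(\bar q-\pi)^2.$$

The first term has mean $N$ and variance at most $N$. The second has mean at most $1/4$. Thus $d^2\ge N/2$ with probability at least $1-17/N$. This proves Theorem 4(a) for $N\ge17/\alpha$. For smaller $N$, the quantity $\ell(N)$ is bounded below and the claim is immediate. $\square$

### B.3 Lower bounds

Given $(\beta,Q)$ and $(\beta',\pi',\rho)$, define $Q'$ to have the same gRNA marginal as $Q$ and the posterior

$$q'=\pi'+\rho(q-\pi).$$

Let $F$ put mass $\pi'$ at $e^{\beta'}$ and its remaining mass at $1$. Let $F'$ put mass $\pi$ at $e^\beta$ and its remaining mass at $1$. Both laws belong to $\mathcal F$. In effect, each hypothesis has the other's perturbation built into its baseline.

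We have the identity

$$(1+qD)(1+\pi'D')-(1+q'D')(1+\pi D)=(q-\pi)\big[D(1+\pi'D')-\rho D'(1+\pi D)\big].$$

The laws of $m$ given $g$ under $(\beta,Q,F)$ and $(\beta',Q',F')$ therefore differ by $(q-\pi)\int\mathrm{Pois}(m;e^t)\,d\nu(t)$. By (16), this difference is at most

$$C|q-\pi|\,|\nu|_3\,(1+m)^3e^{2Bm}/m!$$

in absolute value. Each law is a mixture of $\mathrm{Pois}(e^t)$ over $|t|\le2B$, so each is at least $ce^{-2Bm}/m!$.

Summing over $m$ and averaging over $g$ bounds the chi-squared divergence for one cell by $C\,\mathbb V(q)\,|\nu|_3^2$. If $|\nu|_3\le c_1/\sqrt N$ for a small enough constant $c_1$, the laws of the two samples are within $1/4$ in total variation. Under $(\beta,Q,F)$, an honest interval then contains both $\beta$ and $\beta'$ with probability at least $1-2\alpha-1/4\ge1/2$.

It remains to choose the alternatives. Let $\delta=c_2/\sqrt N$ for a small constant $c_2$. Take $\beta'$ with $\beta\beta'\ge0$ and $|\beta'|=|\beta|+\Delta$.

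1. *Known $Q$.* Take $\rho=1$, $\pi'=\pi$ and $\Delta=\min(B/2,\delta)$. Then $Q'=Q$, and (15) is at most $C\Delta\le C\delta$.

2. *Unknown $Q$, first term.* Take $\rho=\beta/\beta'$, $\pi'=\pi$ and $\Delta=\min(B/2,\delta/|\beta|)$. Since $\rho\in[0,1]$, we have $q'\in[0,1]$. The first term of (15) vanishes, and the others are at most $C|\beta|\Delta\le C\delta$.

3. *Unknown $Q$, second term ($\beta\ne0$).* Take $\rho=\beta/\beta'$, $\omega'=\rho\omega$ and $\Delta=\min(\bar\pi|\beta|,\delta/\beta^2)$. Then $q'=1/2+\rho(q-1/2)\in[0,1]$ and $\pi'=\pi+\omega(1-\rho)\le\bar\pi$. The first two terms of (15) vanish, and the third is at most $C\beta^2\Delta\le C\delta$.

In every case $|\beta'|\le B$, and $|\nu|_3\le c_1/\sqrt N$ when $c_2$ is small. Choice 1 proves Theorem 4(b) for known $Q$. For unknown $Q$, the larger of the separations in choices 2 and 3 is at least $c\ell(N)$, which completes the proof of (b).

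For part (c), let $F=F'$ be the point mass at $1$, and take $\rho=\beta/\beta'$ and $q'=\rho q$. The conditional laws differ by $q\int\mathrm{Pois}(m;e^t)\,d\nu(t)$, where $\nu$ is defined by (14) with both probabilities $\pi,\pi'$ set to zero. By (15), $|\nu|_3\le C|\beta|\Delta$. The chi-squared divergence for one cell is thus at most $C\beta^2\Delta^2\,\mathbb Eq^2$. Taking $\Delta=\min\{B/2,\ c_2(n\beta^2\,\mathbb Eq^2)^{-1/2}\}$ and arguing as above proves Theorem 4(c). $\square$
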